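\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{desideratum}{Desideratum}
\newtheorem{assumption}{Assumption}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Rem}{\medskip\noindent\underline{\textit{Remark}:} }

\title{Information-theoretic signatures of causality\\ from a single separating set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial Information Decomposition (PID) divides what two sources reveal about a target into redundant, unique and synergistic parts. Chiang, Liu, Peach and Barahona showed that, under assumptions on the decomposition, unique information detects exactly the parents and children of a variable in a faithful Bayesian network. They also characterized co-parents by synergy and extended both results to Bayesian hypergraphs. We give one short proof of this correspondence, directly from the factorization of the density. For two non-adjacent variables, we truncate the causal order just before the first factor that involves both. The other variables that remain form a separating set. Unique information vanishes on its supersets and synergy on its subsets, and these two facts yield the two characterizations. The proof needs no redundancy lattice, Markov blanket or global Markov property. It also shows that the synergy test orients edges correctly.
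\end{abstract}

\section{Introduction}

Causal discovery asks how much of the mechanism behind a multivariate distribution can be read from the distribution itself. The classical answer is given in terms of conditional independence~\citep{verma,spirtes}. Partial Information Decomposition (PID) offers a finer vocabulary, which separates information held by one source alone from information that emerges only when sources are combined~\citep{williams}.

\citet{chiang} connected the two. Their central theorem concerns a faithful Bayesian network and a PID that satisfies a relevance assumption. It states that a variable has unique information about a target, relative to all the other variables, exactly when it is a parent or child of that target. They then detect co-parents through synergy, and carry both results over to the Bayesian hypergraphs of \citet{javidian}. Their proofs use a sum over the redundancy lattice, a case distinction on the Markov blanket and a path-blocking argument, and are then repeated for hypergraphs.

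Here we replace these steps by one construction. Fix two non-adjacent variables, list the factors of the density in causal order, and stop just before the first factor that involves both. What remains is a marginal density in which no factor couples the two. They are therefore independent given the set $C$ of the other variables that remain. Conditional mutual information is the sum of unique information and synergy, so both vanish at $C$. Enlarging $C$ gives the theorem on neighbors, and shrinking $C$ gives the theorem on co-parents. In each case the opposite implication is immediate from the assumptions.

The paper contributes (i) a self-contained proof of the central theorem and of its hypergraph form, at full strength; (ii) a proof of the synergy theorems from the same set $C$; and (iii) a proof that every variable which passes the synergy test is a child of the target, as the discovery procedure of Chiang et al.\ requires. The synergy theorems depend on conventions that the original proofs use tacitly, chiefly that the co-parents are non-adjacent. We state these conventions, and Appendix~\ref{app:info} shows that they are necessary.

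\section{Preliminaries}

Let $(X_v)_{v\in V}$ be finitely many random variables with a density $p$ relative to a product measure; this includes the discrete case. Mutual informations between disjoint sets of variables are assumed finite, so that they can be subtracted. For distinct $i,k\in V$ we write $V_{ik}=V\setminus\{i,k\}$.

\subsection{Partial Information Decomposition}

Take a target $X_i$ and two sources, $X_k$ and $X_C$, where $C\subseteq V_{ik}$. A bivariate PID writes $I(X_i;X_k,X_C)=R+U+U'+S$, with $I(X_i;X_k)=R+U$ and $I(X_i;X_C)=R+U'$. We denote the redundancy $R$, the unique information $U$ of $X_k$, and the synergy $S$ by $R_{ik}(C)$, $U_{ik}(C)$ and $S_{ik}(C)$. By the chain rule,
\begin{equation}\label{eq:pid}
U_{ik}(C)+R_{ik}(C)=I(X_i;X_k),\qquad
U_{ik}(C)+S_{ik}(C)=I(X_i;X_k\mid X_C).
\end{equation}
An empty source is a constant, and $R_{ik}(\emptyset)=S_{ik}(\emptyset)=0$. The theorems concern
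\[
U_{ik}:=U_{ik}(V_{ik})\qquad\text{and}\qquad S_{ik}(j):=S_{ik}(\{j\}),
\]
which \citet{chiang} write as $\Pi_R^{V'}(\{\{X_k\}\};X_i)$ and $\Pi_R^{\{X_j,X_k\}}(\{\{X_j,X_k\}\};X_i)$.

\subsection{Bayesian network}

A Bayesian network is a directed acyclic graph on $V$ with $p(x)=\prod_v p(x_v\mid x_{\pa(v)})$. Two nodes are \emph{adjacent} if one is a parent of the other, and \emph{co-parents} if they have a common child. Working with densities loses nothing here: since $I(X_v;X_{\pa(v)})<\infty$, the conditional law of $X_v$ has a density relative to its marginal law.

\subsection{Bayesian hypergraph}

A hyperedge $\varepsilon$ consists of a tail $T(\varepsilon)$ and a non-empty head $H(\varepsilon)$, which are disjoint subsets of $V$. Each node of the tail is a \emph{parent} of each node of the head, and the latter is its \emph{child}. Two nodes in one head are \emph{co-heads}, and two nodes in one tail are \emph{co-tails}. A node is \emph{adjacent} to its parents, children and co-heads. We include the hyperedges $(\emptyset,\{v\})$, which change none of these relations.

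The \emph{chain components} are the connected components of the co-head relation, so each head lies in one component. The hypergraph is acyclic if its components can be ordered $\tau_1,\dots,\tau_m$ so that every tail lies in components strictly earlier than its head. Fix such an order. In a Bayesian hypergraph, the conditional density of each component given the earlier ones is a product of non-negative potentials:
\begin{equation}\label{eq:fact}
p(x)=\prod_{r=1}^m q_r(x),\qquad
q_r(x)=\prod_{\varepsilon:\,H(\varepsilon)\subseteq\tau_r}\psi_\varepsilon\bigl(x_{T(\varepsilon)\cup H(\varepsilon)}\bigr),\qquad
\int q_r\,dx_{\tau_r}=1.
\end{equation}
See \citet[Eqs.~(6)--(7)]{javidian}. A product over irreducible hyperedges is the case in which the other potentials equal $1$. Normalizing constants that depend on the parents are treated in Appendix~\ref{app:norm}.

\Rem A Bayesian network is the Bayesian hypergraph with hyperedges $(\pa(v),\{v\})$. Its components are single nodes, it has no co-heads, and its co-tails are its co-parents. One proof therefore serves both models.

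\section{PID Signatures of Causal Structures}

We first give the hypotheses and the one lemma, then the results for networks, and then those for hypergraphs. Theorems~\ref{thm:bn-unique}--\ref{thm:edge} correspond to the second through sixth theorems of \citet{chiang}. All proofs are in Appendix~\ref{app:proofs}.

Every hypothesis below is one of theirs or a special case of one. We impose them only on the given distribution, for all distinct $i,k$ and all $B\subseteq C\subseteq V_{ik}$.

\begin{desideratum}[Non-negativity]\label{d:pos}
$R_{ik}(C)$, $U_{ik}(C)$ and $S_{ik}(C)$ are non-negative.
\end{desideratum}

\begin{desideratum}[Monotonicity of unique information]\label{d:uni}
$U_{ik}(C)\le U_{ik}(B)$.
\end{desideratum}

\begin{assumption}[Persistent relevance]\label{a:rel}
If $I(X_i;X_k\mid X_C)>0$ for every $C\subseteq V_{ik}$, then $U_{ik}>0$.
\end{assumption}

As in their paper, Desiderata~\ref{d:pos} and~\ref{d:uni} hold throughout. So does \emph{faithfulness}: the distribution has no conditional independences beyond those forced by the model. We use only its consequence
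\begin{equation}\label{eq:faith}
i,k\text{ adjacent}\quad\Longrightarrow\quad I(X_i;X_k\mid X_C)>0\ \text{ for every } C\subseteq V_{ik}.
\end{equation}
The model forces no independence between adjacent nodes, because it allows $X_i$ and $X_k$ to be copies of one fair coin while all other variables are constant.

The lemma uses only the factorization~\eqref{eq:fact}.

\begin{lemma}[Separating set]\label{lem:cut}
For distinct non-adjacent $i,k$, there is a set $C\subseteq V_{ik}$ with $I(X_i;X_k\mid X_C)=0$ such that:
\begin{enumerate}[label=(\alph*),nosep]
\item $C=V_{ik}$ unless $i$ and $k$ are co-tails;
\item $C$ contains all parents and co-heads of $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given in Appendix~\ref{pf:cut}.
\end{proof}

\subsection{PID signatures in Bayesian networks}

\subsubsection{Neighbors and unique information}

The main theorem recovers the skeleton of the network.

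\begin{theorem}[Unique information detects neighbors]\label{thm:bn-unique}
Let a Bayesian network satisfy Assumption~\ref{a:rel}, and let $i\ne k$. Then $U_{ik}>0$ if and only if $k$ is a parent or a child of $i$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{pf:unique}.
\end{proof}

\subsubsection{Co-parents and synergy}

Two further hypotheses are used to orient edges.

\begin{assumption}[Collider amplification]\label{a:col}
Whenever $i\to j\leftarrow k$, we have $I(X_i;X_k\mid X_j)>I(X_i;X_k)$.
\end{assumption}

\begin{desideratum}[Monotonicity of synergy]\label{d:syn}
$S_{ik}(B)\le S_{ik}(C)$.
\end{desideratum}

This is the part of the information monotonicity of Chiang et al.\ that concerns synergy.

\begin{theorem}[Synergy detects co-parents]\label{thm:bn-syn}
Let a Bayesian network satisfy Assumptions~\ref{a:rel} and~\ref{a:col} and Desideratum~\ref{d:syn}. Distinct nodes $i,k$ are non-adjacent co-parents if and only if:
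\begin{enumerate}[label=(\roman*),nosep]
\item $U_{ik}=0$; and
\item some $j\in V_{ik}$ has $U_{ij}>0$ and $S_{ik}(j)>0$.
\end{enumerate}
In that case, every common child of $i$ and $k$ can serve as $j$, and every $j$ that serves is a child of~$i$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{pf:syn}.
\end{proof}

In particular, the equivalence holds whether or not (ii) requires $j$ to be a common child.

\subsection{PID signatures in Bayesian hypergraphs}

For hypergraphs, co-heads count as neighbors and co-tails take the place of co-parents.

\begin{assumption}[Hypergraph collider amplification]\label{a:hcol}
Whenever $i,k\in T(\varepsilon)$ are distinct and $j\in H(\varepsilon)$, we have $I(X_i;X_k\mid X_j)>I(X_i;X_k)$.
\end{assumption}

\begin{theorem}[Unique information in hypergraphs]\label{thm:bh-unique}
Let a Bayesian hypergraph satisfy Assumption~\ref{a:rel}, and let $i\neq k$. Then $U_{ik}>0$ if and only if $k$ is a parent, a child or a co-head of $i$.
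\end{theorem}
\begin{proof}
Given in Appendix~\ref{pf:unique}.
\end{proof}

\begin{theorem}[Synergy detects co-tails]\label{thm:bh-syn}
Let a Bayesian hypergraph satisfy Assumptions~\ref{a:rel} and~\ref{a:hcol} and Desideratum~\ref{d:syn}. Distinct nodes $i,k$ are non-adjacent co-tails if and only if conditions (i) and (ii) of Theorem~\ref{thm:bn-syn} hold. In that case, every head node of a hyperedge with $i,k$ in its tail can serve as $j$, and every $j$ that serves is a child of $i$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{pf:syn}.
\end{proof}

\begin{theorem}[Signature of a hyperedge]\label{thm:edge}
Let a Bayesian hypergraph satisfy Assumptions~\ref{a:rel} and~\ref{a:hcol}. For every hyperedge $\varepsilon$ and every $j\in H(\varepsilon)$:
\begin{enumerate}[label=(\roman*),nosep]
\item $S_{ik}(j)>0$ for all distinct $i,k\in T(\varepsilon)$;
\item $U_{ij}>0$ for all $i\in T(\varepsilon)$;
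\item $U_{jk}>0$ and $U_{kj}>0$ for all $k\in H(\varepsilon)\setminus\{j\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{pf:edge}.
\end{proof}

\section{Related Works}

The correspondence and its hypotheses are due to \citet{chiang}, whose proof is the only earlier one we know. We keep their two short deductions of positivity, from persistent relevance and from collider amplification. The idea of using monotonicity to transfer a zero from one source to another is also theirs. The simplification lies in how the zeros are obtained. They use the Markov blanket for nodes outside it. For co-parents they use a second conditioning set, specified by asking that all remaining paths be blocked. For hypergraphs they repeat the case analysis and appeal to the global Markov property. That property depends only on an underlying chain graph~\citep[Remark~3]{javidian}, so it cannot by itself tell co-tails from other co-parents. Lemma~\ref{lem:cut} replaces all of these steps.

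The ingredients of the lemma are classical. Separation of non-adjacent nodes by their ancestors goes back to \citet{verma}, and integration down to an ancestral set to \citet{lauritzen} and \citet{frydenberg}. Any classical separating set would do for Theorem~\ref{thm:bn-unique} alone. By truncating as late as possible, we obtain the synergy theorems from the same set. Recognizing a collider by its absence from a separating set is the orientation rule of the PC algorithm~\citep{spirtes}, and \eqref{eq:faith} is the adjacency-faithfulness of \citet{ramsey}.

The identities~\eqref{eq:pid} are standard~\citep{williams,bertschinger}. For finite alphabets, the measure of \citet{bertschinger} satisfies Desideratum~\ref{d:pos}, and \citet[Lemma~3]{rauh} proved that it satisfies Desideratum~\ref{d:uni}. \citet{chicharro} had earlier used unique information in inequalities that test causal structures.

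\section{Discussion}

Both signatures come from one conditional independence, which makes the role of each hypothesis easy to see. By Lemma~\ref{lem:cut} and \eqref{eq:faith}, the premise of persistent relevance holds exactly for adjacent pairs. That assumption is thus equivalent to one direction of Theorem~\ref{thm:bn-unique} and cannot be weakened. We have not addressed which measures and distributions satisfy it.

Desideratum~\ref{d:syn} must also be read as a condition on the distribution, since no non-negative PID satisfies it universally. If the target is the XOR of two independent fair bits, \eqref{eq:pid} forces one bit of synergy. Once a copy of the first bit is added to the second source, it forces none. This example appears in \citet[Section~IV-C]{rauh}.

For networks, a different test avoids the issue. If $i,k$ are non-adjacent, Theorem~\ref{thm:bn-unique} and \eqref{eq:pid} give $S_{ik}(V_{ik})=I(X_i;X_k\mid X_{V_{ik}})$. This is positive for co-parents by faithfulness, since conditioning on a common child opens a path. Otherwise it is zero, by Lemma~\ref{lem:cut}(a). Hence $U_{ik}=0<S_{ik}(V_{ik})$ characterizes non-adjacent co-parents without Desideratum~\ref{d:syn} or collider amplification, although it does not name the child.

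\appendix

\section{Additional Information}\label{app:info}

This appendix explains the conventions in Theorems~\ref{thm:bn-syn} and~\ref{thm:bh-syn}. The proofs in Appendix~\ref{app:proofs} do not depend on it.

For examples on three variables, we take $R_{ik}(j)=\max\{0,\,I(X_i;X_k)-I(X_i;X_k\mid X_j)\}$. This is the positive part of the co-information, which is symmetric in the three variables. It gives $U_{ik}=\min\{I(X_i;X_k),\,I(X_i;X_k\mid X_j)\}$, so Desiderata~\ref{d:pos}--\ref{d:syn} and Assumption~\ref{a:rel} hold. Below, $N_1,N_2,N_3$ are independent standard Gaussians.

\subsection{Adjacent co-parents}

Chiang et al.\ omit the word ``non-adjacent'' from their statements but use it in their proofs. It is needed because adjacent co-parents violate (i), by Theorem~\ref{thm:bn-unique}. Such pairs are compatible with the hypotheses. Take $X_1=N_1$, $X_2=X_1+N_2$ and $X_3=X_1-2X_2+N_3$, whose covariance and precision matrices are
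\[
\begin{pmatrix}1&1&-1\\1&2&-3\\-1&-3&6\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}3&-3&-1\\-3&5&2\\-1&2&1\end{pmatrix}.
\]
No entry vanishes, so the distribution is faithful to the complete graph. Conditioning on $X_3$ raises the squared correlation of $X_1$ and $X_2$ from $1/2$ to $3/5$, so Assumption~\ref{a:col} holds. Yet the co-parents $1,2$ have $U_{12}>0$.

\subsection{Normalization and empty heads}\label{app:norm}

Chiang et al.\ write $q_r$ as proportional to the product of its potentials. They also take parents in separate hyperedges to remain independent given the child, which requires that the normalization not couple them. This is the reading in~\eqref{eq:fact}. Suppose instead that $q_r$ may contain an arbitrary normalizing factor depending on the earlier components.

Theorems~\ref{thm:bh-unique} and~\ref{thm:edge} remain true, since they need only the independence in Lemma~\ref{lem:cut}. In its proof, let $\tau_r$ be the later of the components of $i$ and $k$. The normalizing factors of $q_1,\dots,q_r$ involve only $\tau_1,\dots,\tau_{r-1}$, so again no remaining factor involves both $x_i$ and $x_k$.

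Theorem~\ref{thm:bh-syn} becomes false. For $X_1=N_1$, $X_2=N_2$ and $X_3=X_1+X_2+N_3$, we have
\[
p(x_3\mid x_1,x_2)\propto e^{x_1x_3-x_3^2/2}\,e^{x_2x_3}.
\]
This distribution would satisfy all the hypotheses both for the single hyperedge $(\{1,2\},\{3\})$ and for the pair $(\{1\},\{3\})$, $(\{2\},\{3\})$. Nodes $1,2$ are co-tails only in the first hypergraph, so no criterion based on the distribution could identify co-tails.

Finally, a hyperedge with empty head creates no adjacency and has no bearing on Theorems~\ref{thm:bh-unique} and~\ref{thm:edge}. It must be excluded from Theorem~\ref{thm:bh-syn}: on $V=\{1,2\}$, the hyperedge $(\{1,2\},\emptyset)$ gives co-tails with no candidate for $j$.

\section{Proofs}\label{app:proofs}

We argue for hypergraphs. Theorems~\ref{thm:bn-unique} and~\ref{thm:bn-syn} are the case of the hyperedges $(\pa(v),\{v\})$.

\subsection{Proof of Lemma~\ref{lem:cut}}\label{pf:cut}

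\begin{proof}
Call a hyperedge \emph{shared} if it contains both $i$ and $k$. Since $i,k$ are non-adjacent, a shared hyperedge has both in its tail, so its head comes after the components of both.

Let $W=\tau_1\cup\dots\cup\tau_r$ be the longest initial segment that contains no head of a shared hyperedge, and put $C=W\setminus\{i,k\}$. If $i,k$ are not co-tails, no hyperedge is shared and $W=V$, which gives (a). In every case $W$ contains the components of $i$ and $k$ and all earlier ones, which gives (b).

Each $q_s$ in \eqref{eq:fact} involves only $\tau_1,\dots,\tau_s$. Integrating over $\tau_m,\dots,\tau_{r+1}$, in that order, therefore removes $q_m,\dots,q_{r+1}$. No remaining potential involves both $x_i$ and $x_k$, so
\[
p(x_W)=q_1\cdots q_r=f(x_i,x_C)\,g(x_k,x_C)
\]
for some functions $f,g$. Thus $X_i$ and $X_k$ are independent given $X_C$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:bn-unique} and~\ref{thm:bh-unique}}\label{pf:unique}

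\begin{proof}
\textbf{Direction 1.} If $i,k$ are non-adjacent, take $C$ from Lemma~\ref{lem:cut}. By Desiderata~\ref{d:pos} and~\ref{d:uni} and \eqref{eq:pid},
\[
0\le U_{ik}\le U_{ik}(C)\le I(X_i;X_k\mid X_C)=0.
\]
\textbf{Direction 2.} If $i,k$ are adjacent, then \eqref{eq:faith} and Assumption~\ref{a:rel} give $U_{ik}>0$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:bn-syn} and~\ref{thm:bh-syn}}\label{pf:syn}

\begin{proof}
By Theorem~\ref{thm:bh-unique}, condition (i) says exactly that $i,k$ are non-adjacent. Assume this, and take $C$ from Lemma~\ref{lem:cut}.

\smallskip\noindent
\textbf{Direction 1.} Let $i,k\in T(\varepsilon)$ and $j\in H(\varepsilon)$. Then $U_{ij}>0$ by Theorem~\ref{thm:bh-unique}. By \eqref{eq:pid}, non-negativity and collider amplification,
\begin{equation}\label{eq:syn}
S_{ik}(j)=R_{ik}(\{j\})+I(X_i;X_k\mid X_j)-I(X_i;X_k)>0.
\end{equation}
\textbf{Direction 2.} Let $j$ satisfy (ii). If $j\in C$, then Desiderata~\ref{d:pos} and~\ref{d:syn} and \eqref{eq:pid} give the contradiction
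\[
0<S_{ik}(j)\le S_{ik}(C)\le I(X_i;X_k\mid X_C)=0.
\]
So $j\notin C$, and $i,k$ are co-tails by Lemma~\ref{lem:cut}(a). Moreover, $j$ is adjacent to $i$ because $U_{ij}>0$. By Lemma~\ref{lem:cut}(b) it is neither a parent nor a co-head of $i$, so it is a child.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:edge}}\label{pf:edge}

\begin{proof}
Part (i) is \eqref{eq:syn}, which uses neither non-adjacency nor Desideratum~\ref{d:syn}. Parts (ii) and (iii) are instances of Theorem~\ref{thm:bh-unique}.
\end{proof}

\end{document}
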